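\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tx}{\bar{\boldsymbol{t}}^x}
\newcommand{\Cy}{\boldsymbol{C}^y}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Worst-Case Existence Thresholds for\\ Direct Density Ratio Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-regularized Kullback--Leibler Importance Estimation Procedure (KLIEP) has a solution only if its tuning parameter reaches a random threshold, the distance from the mean sufficient statistic of one sample to the convex hull of the statistics of the other. We determine how large this threshold can be. Suppose that the statistics lie in $[-1,1]^k$, that the density ratio is at most $B$, and that the sample sizes satisfy $n_y\ge Bn_x$. Put $L=1+\log\{n_y/(Bn_x)\}$. Up to a universal constant, the expected threshold is at most $\sqrt{k/L}/n_x$ when $k\le n_xL$, and at most $\min\{1,\sqrt{\log(ek/(n_xL))/n_x}\}$ otherwise. Ising models on $m$ nodes with at most one changed edge attain both bounds, as long as $L$ is below a constant multiple of $m$. In this range the worst-case threshold falls below the usual root-$n$ scale once $n_xL$ exceeds $k$, but enlarging the second sample gains only the square root of a logarithm. This is so even when the two distributions are equal.
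\end{abstract}

\section{Introduction}

Consider independent i.i.d.\ samples $\bX=(\bX_1,\dots,\bX_{n_x})$ and $\bY=(\bY_1,\dots,\bY_{n_y})$ from two members $P$ and $Q$ of an exponential family with a $k$-dimensional sufficient statistic $\bt$. The Kullback--Leibler Importance Estimation Procedure (KLIEP) targets the difference of the two natural parameters and fits neither distribution \citep{sugiyama}. Its $\ell_1$-regularized form is a standard tool for locating changes between two Markov networks \citep{liu14,liu17,kim}.

\citet{banzato} showed that the estimator can fail to exist. Write
\[
\tx=\frac1{n_x}\sum_{i=1}^{n_x}\bt(\bX_i),\qquad
\Cy=\operatorname{conv}\{\bt(\bY_1),\dots,\bt(\bY_{n_y})\},\qquad
\lambda^\#=\min_{\boldsymbol t\in\Cy}\|\tx-\boldsymbol t\|_\infty .
\]
The regularized loss has a minimizer for tuning parameters above $\lambda^\#$ and is unbounded from below for those under $\lambda^\#$. Their simulations show that a customary tuning rule can land on the wrong side. This criterion is exact for a given dataset. It leaves open how small a tuning parameter can be if it is chosen in advance and must give existence whatever the unknown distributions are.

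The bounds that we know of come from analyses of the estimation error. The gradient of the KLIEP loss is the difference between a point of $\Cy$ and $\tx$, so its sup-norm bounds $\lambda^\#$. For bounded statistics and a bounded density ratio, this gives the order $\sqrt{\log k/\min(n_x,n_y)}$ \citep{liu17,kim}. Other work addresses the convex hull itself. \citet{zhao} prove an asymptotic existence result for the related entropy balancing weights, and \citet{bach} studies the hull condition in the Gaussian location model. Closest to our question, \citet{hayakawa} use Tukey depth to bound the number of observations whose hull captures, or comes close to, a fixed point such as the population mean. Passing from the population mean to $\tx$ by the triangle inequality brings back an error of order $n_x^{-1/2}$.

We find the order of the worst-case threshold. Assume that
\begin{equation}\label{eq:ass}
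\bt \text{ takes values in } [-1,1]^k,\qquad \frac{dP}{dQ}\le B,\qquad n_y\ge Bn_x,
\end{equation}
and define
\begin{equation}\label{eq:rho}
L=1+\log\frac{n_y}{Bn_x},\qquad
\rho=\begin{cases}
\dfrac1{n_x}\sqrt{\dfrac kL}, & k\le n_xL,\\[3mm]
\min\left\{1,\sqrt{\dfrac1{n_x}\log\dfrac{ek}{n_xL}}\right\}, & k>n_xL.
\end{cases}
\end{equation}
We prove that $\E\lambda^\#\le C\rho$ for a universal constant $C$, with no condition on the Fisher information or on sparsity. We then construct Ising models on $m$ nodes, with $k=\binom m2$, for which $\lambda^\#$ is of order at least $\rho$ with probability bounded away from zero. The construction requires $L\le cm$ for a universal $c>0$, and some restriction of this form is necessary. For $k\le n_xL$, both results extend to every penalty norm that is invariant under permutations and sign changes.

For example, take $P=Q$ and $n_x=n_y=n\ge k$. For large $m$, the worst case over Ising models is of order $m/n$, which is much smaller than $n^{-1/2}$ when $n\gg k$. Raising $n_y$ to $n_x^2$, the scaling used by \citet{liu17} for unbounded ratios, divides the worst case by a factor of order only $\sqrt{\log n_x}$, provided that $1+\log n_x\le cm$. The rate $\sqrt k/n$ is familiar from the discrepancy theorem of \citet{spencer}. There the points may be selected, whereas here they are sampled and only their weights can be chosen.

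Section~\ref{sec:prelim} recalls the existence criterion and collects standard tools. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:ising} gives the matching Ising models. Section~\ref{sec:dis} discusses the limits of the results.

\section{The KLIEP loss and its existence threshold}\label{sec:prelim}

The empirical KLIEP loss is
\[
\ell_{\mathrm{KL}}(\bD)=-\bD^\top\tx+\log\Big(\frac1{n_y}\sum_{j=1}^{n_y}\exp\{\bD^\top\bt(\bY_j)\}\Big),\qquad \bD\in\mathbb R^k .
\]
For a norm $\|\cdot\|_\ddagger$ with dual $\|\cdot\|_\#$, let $\lambda^\#_\ddagger=\min_{\boldsymbol t\in\Cy}\|\tx-\boldsymbol t\|_\#$. The $\ell_1$-penalty gives $\lambda_\ddagger^\#=\lambda^\#$.

\begin{proposition}[\citealp{banzato}, Theorem 2]\label{prop:banzato}
The function $\ell_{\mathrm{KL}}+\lambda\|\cdot\|_\ddagger$ attains its minimum if $\lambda>\lambda^\#_\ddagger$. It is unbounded from below if $0\le\lambda<\lambda^\#_\ddagger$.
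\end{proposition}

Call a norm \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Its dual is then symmetric too, and averaging over these transformations gives
\begin{equation}\label{eq:sym}
k^{-1}\|x\|_1\,\|\one\|_\#\le\|x\|_\#\le\|x\|_\infty\|\one\|_\#,\qquad x\in\mathbb R^k,
\end{equation}
where $\one$ is the vector of ones.

Throughout, $c$ and $C$ are positive universal constants whose values may change. Positive parts $g^+$ and absolute values $|g|$ of vectors are taken entrywise, and $a(S)=\sum_{i\in S}a_i$. A random variable $V$ is $\sigma^2$-sub-Gaussian if $\E e^{uV}\le e^{u^2\sigma^2/2}$ for all real $u$. It then satisfies $\E e^{V^2/(4\sigma^2)}\le\sqrt2$. The maximum of $H$ such variables has mean at most $\sigma\sqrt{2\log H}$. We also use the following facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item \emph{Sudakov--Fernique inequality} \citep[Theorem 2.2.3]{adler}. If two almost surely bounded Gaussian processes have equal means, and $\E(V_g-V_h)^2\le\E(V'_g-V'_h)^2$ for all $g,h$, then $\E\sup V\le\E\sup V'$.
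\item \emph{Talagrand's inequality} \citep[Corollary 4.10]{ledoux}. If $f$ is convex and $\kappa$-Lipschitz in the Euclidean norm, and $\xi$ is a vector of independent uniform signs, then $f(\xi)-\E f(\xi)$ is $C\kappa^2$-sub-Gaussian.
\item A sum $S$ of $r$ independent uniform signs satisfies $\Pr(|S|\ge v)\ge ce^{-Cv^2/r}$ for $0\le v\le r$ \citep{ms}.
\item A binomial variable $\nu$ with mean $\mu$ satisfies $\E[\nu\,1\{\nu\le n\}]\ge\mu-\mu^2/n$ for every integer $n\ge1$. Indeed, $\nu\,1\{\nu>n\}\le\nu(\nu-1)/n$.
\end{enumerate}

\section{A distribution-free existence guarantee}\label{sec:upper}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
Under \eqref{eq:ass}, it holds that $\E\lambda^\#\le C\rho$. Consequently,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the $\ell_1$-regularized KLIEP estimator with tuning parameter $\lambda>0$ exists with probability at least $1-C\rho/\lambda$;
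\item for every symmetric norm, $\E\lambda_\ddagger^\#\le C\|\one\|_\#\,\rho$.
\end{enumerate}
\end{theorem}

The proof does not use that $P$ and $Q$ belong to an exponential family. It also shows that $\E\lambda^\#$ is nonincreasing in $n_x$. So if $B\le n_y<Bn_x$, the bound holds with $n_x$ replaced by $\lfloor n_y/B\rfloor$. Before the proof, an example shows why a large second sample may be of little help.

\begin{ex}
Let $P=Q$. For $k=1$, the threshold is at most the average distance of the $\bt(\bX_i)$ to the interval $\Cy$. Exchangeability then gives $\E\lambda^\#\le4/(n_y+1)$.

Now let $k\ge2$. Let $\bt$ be zero with probability $1-1/n_x$ and otherwise uniform on $\{1\}\times\{-1,1\}^{k-1}$. With probability at least $1/e$, exactly one $\bt(\bX_i)$ is nonzero. Then $\tx\in\Cy$ only if the same vector occurs in the second sample, which has probability at most $2^{1-k}n_y/n_x$. The construction in Section~\ref{sec:ising} uses about $\min(n_x,k/L)$ such rare observations instead of one.
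\end{ex}

We will pool the two samples and assign their labels at random. Fix $z_1,\dots,z_M\in[-1,1]^d$, and let $\delta_1,\dots,\delta_M$ be independent Bernoulli variables with mean $p$. Let $\Gamma$ be the $\ell_\infty$-distance from $\sum_i\delta_iz_i$ to the convex cone generated by $\{z_i:\delta_i=0\}$, where the empty set generates $\{0\}$. By duality,
\begin{equation}\label{eq:Gamma}
\Gamma=\max\Big\{\sum_i\delta_i\,\theta^\top z_i:\ \|\theta\|_1\le1,\ \ \theta^\top z_i\le0\text{ whenever }\delta_i=0\Big\}.
\end{equation}

\begin{proposition}\label{prop:labels}
Let $0<p\le1/4$ and $\Lambda=\log\{1/(2p)\}$. Then
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\E\Gamma\le C\sqrt{d/\Lambda}$ for every $M$;
\item $\E\Gamma\le C\sqrt{pM\log\{ed/(pM\Lambda)\}}$ if $pM\Lambda\le d$.
\end{enumerate}
\end{proposition}

We prove this in Section~\ref{sec:labels}. The main point is that the bound in (i) does not depend on $M$.

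\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $n=n_x$, $N=n_y/(Bn)=e^{L-1}$, $d=k+1$ and $z(x)=(1,\bt(x))$. Let $D$ be the $\ell_\infty$-distance from $(1,\tx)$ to the cone generated by the $z(\bY_j)$. We claim that $\lambda^\#\le2D$. If $\sum_j\alpha_jz(\bY_j)$ attains the distance, its first coordinate shows that $|\sum_j\alpha_j-1|\le D$. Normalizing the weights therefore moves the point by at most $D$. If all weights vanish, then $D\ge1$, while $\lambda^\#\le2$ always holds.

For integers $a\ge1$ and $b\ge0$, take $a+b$ independent draws from $P$. Let $\varphi(a,b)$ be the expected $\ell_\infty$-distance from the average of $z$ over the first $a$ draws to the cone generated by $z$ at the other $b$. Clearly $\varphi$ is nonincreasing in $b$. It is also nonincreasing in $a$, because an average is the mean of its leave-one-out averages and the distance to a convex set is a convex function.

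Since $dP/dQ\le B$, we may write $Q=B^{-1}P+(1-B^{-1})Q'$ for a distribution $Q'$. The number of $\bY_j$ drawn from the component $P$ is binomial with mean $nN$. By Chebyshev's inequality, it is less than $M=\lceil nN/2\rceil\le nN$ with probability at most $4/(nN)$. Hence
\begin{equation}\label{eq:thin}
\E\lambda^\#\le2\varphi(n,M)+\frac8{nN}.
\end{equation}
The last term is at most $8\rho$, since $N\ge\sqrt L$ and $\rho\ge1/(n\sqrt L)$.

Let $z_1,\dots,z_M$ be the values of $z$ at independent draws from $P$, and take $p=n/(8M)$. Then $1/(8N)\le p\le1/(4N)$, so $L\log2\le\Lambda\le2L$. The count $\nu=\sum_i\delta_i$ has mean $n/8$. Monotonicity of $\varphi$ and (F4) yield
\[
\E\Gamma=\E[\nu\,\varphi(\nu,M-\nu)]\ge\varphi(n,M)\,\E[\nu\,1\{\nu\le n\}]\ge\frac n{10}\,\varphi(n,M),
\]
where the product is read as zero for $\nu=0$. We apply Proposition~\ref{prop:labels} conditionally on the $z_i$. If $k\le nL$, part (i) gives $\varphi(n,M)\le C\sqrt{k/L}/n$. If $k>nL$, then $pM\Lambda\le nL/4\le d$, and part (ii) gives $\varphi(n,M)\le C\sqrt{\log\{ek/(nL)\}/n}$. Together with \eqref{eq:thin} and $\lambda^\#\le2$, this proves $\E\lambda^\#\le C\rho$.

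Assertion (i) follows from Markov's inequality and Proposition~\ref{prop:banzato}. Assertion (ii) follows from \eqref{eq:sym}.
\end{proof}

\subsection{Randomly labeled points}\label{sec:labels}

For a matrix $Z\in[-1,1]^{M\times d}$, let $F_Z=\{Z\theta:\|\theta\|_1\le1\}$. Our first lemma controls all level sets of the vectors in $F_Z$. It uses Maurey's empirical approximation in the manner of \citet{carl}. Approximation errors are charged to the weights $a$ and $b$, so the number of rows does not enter.

\begin{lemma}\label{lem:level}
Let $a,b$ be random vectors in $[0,\infty)^M$ such that $\E e^{a(S)-b(S)}\le1$ for every fixed $S\subseteq\{1,\dots,M\}$. Suppose that $\E\|a\|_1\le A$ and $\E(\|a\|_1+\|b\|_1)\le W$, where $0<A\le W$. With $A_0=\min(A,d)$,
\[
\E\sup_{g\in F_Z}(a-3b)^\top g^+\le C\sqrt{A_0\,\log\frac{ed}{A_0}\,\log\frac{eW}{A_0}} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
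For $0<v\le1$, define
\[
J(v)=\E\sup_{g\in F_Z}\big[a(\{i:g_i>3v\})-b(\{i:g_i>v\})\big].
\]
Since $|g_i|\le1$, the bracket integrates over $(0,1)$ to $\frac13(a-3b)^\top g^+$. It therefore suffices to bound $\int_0^1J(v)\,dv$.

Fix an integer $s\ge1$ and $g=Z\theta\in F_Z$. Let $\theta'$ be the average of $s$ i.i.d.\ random vectors with mean $\theta$, each equal to zero or to a signed standard basis vector. Put $S'=\{i:(Z\theta')_i>2v\}$. By Hoeffding's inequality, an index with $g_i>3v$ misses $S'$ with probability at most $e^{-sv^2/2}$. An index with $g_i\le v$ enters $S'$ with at most the same probability. Averaging over $\theta'$, we see that the bracket is at most
\[
\max_{S'}\,[a(S')-b(S')]+(\|a\|_1+\|b\|_1)e^{-sv^2/2}.
\]
The maximum runs over a fixed family of at most $\binom{2d+s}{s}$ sets, which does not depend on $g$. By Jensen's inequality and the hypothesis, its mean is at most $H_s=\log\binom{2d+s}s$. Thus
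\begin{equation}\label{eq:J}
J(v)\le H_s+We^{-sv^2/2},\qquad
H_s\le\min\Big\{s\log\Big(e+\frac{2ed}s\Big),\ 2d\log\Big(e+\frac{es}{2d}\Big)\Big\}.
\end{equation}
Both expressions in the minimum increase with $s$.

Set $K_1=\log(ed/A_0)$, $K_2=\log(eW/A_0)$ and $v_0=\sqrt{K_1K_2/A_0}$. Note that $K_1,K_2\ge1$. Write $v=xv_0\le1$.

For $x\ge1$, choose $s=\lceil2(K_2+2\log x)/v^2\rceil$. Then $We^{-sv^2/2}\le A_0/x^2$ and
\[
s\le s^*:=\frac{3A_0(1+2\log x)}{K_1x^2},\qquad
\log\Big(e+\frac{2ed}{s^*}\Big)\le\log(e+e^{2K_1}x^2)\le3K_1(1+2\log x).
\]
So \eqref{eq:J} gives $J(v)\le10A_0(1+2\log x)^2/x^2$.

For $x<1$ and $A\le d$, we use the trivial bound $J(v)\le A=A_0$. For $x<1$ and $A>d$, we have $A_0=d$ and $K_1=1$. The choice $s=\lceil2K_2/v^2\rceil\le3d/x^2$ then gives $J(v)\le2A_0\log\{e+3e/(2x^2)\}+A_0$.

In all cases $J(xv_0)/A_0$ is bounded by a fixed integrable function of $x\in(0,\infty)$. Hence $\int_0^1J(v)\,dv\le CA_0v_0$, which is the claim.
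\end{proof}

The next lemma is a ridge version of the coherence-reducing reweighting of \citet{cohen}. We include its short proof.

\begin{lemma}\label{lem:weights}
Let $\epsilon,\tau>0$ and $z_1,\dots,z_M\in\mathbb R^d$. There are weights $w_i\in(0,1]$, at most $d/\tau$ of them different from one, such that the matrix $Z$ with rows $w_iz_i^\top$ satisfies
\[
\big(Z(\epsilon I+Z^\top Z)^{-1}Z^\top\big)_{ii}\le\tau,\qquad i=1,\dots,M.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Minimize $\log\det(\epsilon I+\sum_ie^{s_i}z_iz_i^\top)-\tau\sum_is_i$ over $s\in(-\infty,0]^M$. The function is at least $d\log\epsilon+\tau\|s\|_1$, so a minimizer exists. Put $w_i=e^{s_i/2}$. The $i$th partial derivative is the displayed diagonal entry minus $\tau$. At the minimizer it is nonpositive, and it vanishes if $s_i<0$. The diagonal entries are nonnegative and sum to at most $d$, so at most $d/\tau$ of the $s_i$ are negative.
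\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
We begin with (ii). Let $Z$ have rows $z_i^\top$, and take $a_i=\Lambda\delta_i$ and $b_i=1-\delta_i$. These pairs are independent, and $\E e^{a_i-b_i}=1/2+(1-p)/e\le1$. If $\theta$ is feasible in \eqref{eq:Gamma} and $g=Z\theta$, then $b^\top g^+=0$. Therefore
\begin{equation}\label{eq:core}
\Gamma\le\Lambda^{-1}\sup_{g\in F_Z}(a-3b)^\top g^+ .
\end{equation}
Since $p\Lambda\le1$, Lemma~\ref{lem:level} applies with $A=pM\Lambda$ and $W=2M$. As $\log(eW/A)\le C\Lambda$, assertion (ii) follows.

For (i), set $\eta=p/6$, $\tau=\eta^8$ and $\epsilon=\eta^2$, and take the weights from Lemma~\ref{lem:weights}. They do not depend on the labels. Let $\Gamma_1$ and $\Gamma_2$ be defined by \eqref{eq:Gamma} for the vectors $(1-w_i)z_i$ and $w_iz_i$, respectively. A vector $\theta$ that is feasible for $\Gamma$ is feasible for both, so $\Gamma\le\Gamma_1+\Gamma_2$.

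At most $d/\tau$ nonzero vectors enter $\Gamma_1$. We apply \eqref{eq:core} to these vectors and use Lemma~\ref{lem:level} with $A=W=2d/\tau$. This gives
\begin{equation}\label{eq:G1}
\E\Gamma_1\le C\Lambda^{-1}\sqrt{d\log(2e/\tau)}\le C\sqrt{d/\Lambda}.
\end{equation}

It remains to bound $\Gamma_2$. From now on $Z$ has rows $w_iz_i^\top$. We first compare $\Gamma_2$ with a Gaussian process that has a negative offset, a device familiar from \citet{liang}. Let $\psi(u)=u+2pu^+/(1-p)$, which is $2$-Lipschitz. A feasible $g=Z\theta$ has $(1-\delta_i)g_i^+=0$, and so
\[
\sum_i\delta_ig_i=\sum_i\Big(\delta_ig_i-\frac{2p}{1-p}(1-\delta_i)g_i^+\Big)=\sum_i(\delta_i-p)\psi(g_i)-p\|g\|_1 .
\]
The supremum of the right side over all of $F_Z$ is a convex function of the variables $\delta_i-p$. These are independent, centered and bounded by one. Each is thus a conditional expectation of a uniform sign, which is in turn a conditional expectation of $\sqrt{\pi/2}\,\gamma_i$ with $\gamma\sim N(0,I_M)$. Jensen's inequality and (F1) give
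\begin{align}
\E\Gamma_2&\le\E\sup_{g\in F_Z}\Big[\sqrt{\pi/2}\,\sum_i\gamma_i\psi(g_i)-p\|g\|_1\Big]\notag\\
&\le\sqrt{2\pi}\;\E\sup_{g\in F_Z}\big[\gamma^\top g-2\eta\|g\|_1\big],\label{eq:offset}
\end{align}
where we also used $p/\sqrt{2\pi}\ge2\eta$.

Next we replace $\gamma$ by a vector with small entries. Put $\Sigma=\epsilon I+Z^\top Z$, $\Pi=Z\Sigma^{-1}Z^\top$ and $\zeta=\Pi\gamma$. Then $(\gamma-\zeta)^\top Z\theta=\epsilon\gamma^\top Z\Sigma^{-1}\theta$, whence
\begin{equation}\label{eq:ridge}
\E\sup_{g\in F_Z}(\gamma-\zeta)^\top g\le\epsilon\,\E\|\Sigma^{-1}Z^\top\gamma\|_2\le\epsilon\sqrt{\operatorname{tr}\Sigma^{-1}}\le\eta\sqrt d .
\end{equation}
The covariance matrix of $\zeta$ is $\Pi^2\preceq\Pi\preceq I$. Its diagonal entries $\sigma_i^2$ are at most $\tau$, and they sum to at most $d$. Take
\[
a_i=\tfrac14\zeta_i^2\,1\{|\zeta_i|>\eta\},\qquad b_i=\tfrac12\sigma_i^2 .
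\]
If $\mu_l\in[0,1]$ are the eigenvalues of the covariance matrix of $(\zeta_i)_{i\in S}$, then
\[
\E e^{a(S)}\le\prod_l(1-\mu_l/2)^{-1/2}\le\exp\Big(\sum_l\mu_l/2\Big)=e^{b(S)}.
\]
Moreover, $\E\|a\|_1\le\sum_i\E\zeta_i^4/(4\eta^2)\le\tau d/\eta^2=\eta^6d$. So Lemma~\ref{lem:level} applies with $A=\eta^6d$ and $W=2d$.

Finally, $|\zeta_i|\le\eta+4a_i/\eta$ and $12b_i/\eta\le\eta$ imply $|\zeta_i|-2\eta\le(4/\eta)(a_i-3b_i)$. Using $|g|=g^++(-g)^+$ and $F_Z=-F_Z$, we obtain
\[
\E\sup_{g\in F_Z}\big[\zeta^\top g-2\eta\|g\|_1\big]\le\frac8\eta\,\E\sup_{g\in F_Z}(a-3b)^\top g^+\le C\eta^2\sqrt d\,\log\frac{2e}{\eta^6}\le C\eta\sqrt d .
\]
With \eqref{eq:offset} and \eqref{eq:ridge}, this shows that $\E\Gamma_2\le Cp\sqrt d\le C\sqrt{d/\Lambda}$. Adding \eqref{eq:G1} proves (i).
\end{proof}

\section{Differential network analysis with Ising models}\label{sec:ising}

\subsection{A matching lower bound}

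An Ising model on $m$ nodes has a probability mass function proportional to $\exp(\sum_{u<v}\theta_{uv}x_ux_v)$ on $\{-1,1\}^m$. Its sufficient statistic $\bt(x)=(x_ux_v)_{u<v}$ lies in $[-1,1]^k$ with $k=\binom m2$. This family already contains the worst case of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $B\ge1$, $n_y\ge Bn_x$ and $L\le cm$. Then there are Ising models $P$ and $Q$ on $m$ nodes with $dP/dQ\le B$, whose parameters differ in at most one entry and agree if $B=1$, such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Pr(\lambda^\#>c\rho)\ge c$;
\item if $k\le n_xL$, then $\Pr(\lambda_\ddagger^\#>c\|\one\|_\#\,\rho)\ge c$ for every symmetric norm.
\end{enumerate}
\end{theorem}

Under these conditions, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
c\rho\le\sup_{P,Q}\E\lambda^\#\le C\rho,
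\]
where the supremum runs over pairs of Ising models with $dP/dQ\le B$. By Proposition~\ref{prop:banzato}, every tuning parameter $\lambda\le c\rho$ leaves the $\ell_1$-regularized loss unbounded from below with probability at least $c$. This includes $\lambda=0$ and $P=Q$, however large $n_x$ is.

The condition on $L$ can be improved only in its constant.

\begin{proposition}\label{prop:cutoff}
For Ising models on $m$ nodes satisfying \eqref{eq:ass}, $\Pr(\lambda^\#>0)\le2^me^{-L}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cutoff}]
If every $\bX_i$ occurs in the second sample, then $\tx\in\Cy$. This fails with probability at most $n_xB\sum_xQ(x)e^{-n_yQ(x)}\le n_xB2^m/(en_y)=2^me^{-L}$.
\end{proof}

\subsection{Construction of the models}

We first show that a sum of $r$ random rank-one sign matrices stays away from any convex hull with not too many vertices. For a $q\times q$ matrix $T$ and $1\le j\le q$, let $\|T\|_{(j)}$ be the sum of the $j$ largest absolute entries of each column, added over the columns and divided by $qj$. This norm is at most the largest absolute entry of $T$. For $j=q$ it is the mean absolute entry.

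\begin{lemma}\label{lem:free}
There are universal constants $c_0,c_1\in(0,1)$ with the following property. Let $q,j,r$ be positive integers with $j\le q$, let $L\ge1$, and put $\omega=\log(eq/j)$. Suppose that
\[
\omega\le r,\qquad L\le c_0q,\qquad rL\le c_0qj .
\]
Let $K$ be the convex hull of zero and at most $8re^L$ fixed matrices in $[-1,1]^{q\times q}$. If $U$ and $V$ are independent $r\times q$ matrices of independent uniform signs, then
\[
\Pr\Big(\min_{T\in K}\|U^\top V-rT\|_{(j)}\ge c_1\sqrt{r\omega}\Big)\ge c_1 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
We need two estimates for the norm. First, if each entry of a random matrix $T$ is $\sigma^2$-sub-Gaussian, then
\begin{equation}\label{eq:topj}
\E\|T\|_{(j)}^2\le4\sigma^2\omega .
\end{equation}
To see this, let $\xi_b$ be the mean of the $j$ largest squared entries in column $b$. Convexity gives $\E e^{\xi_b/(4\sigma^2)}\le\sqrt2\,q/j$, so $\E\xi_b\le4\sigma^2\omega$. Also, $\|T\|_{(j)}^2\le q^{-1}\sum_b\xi_b$.

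Second, for a universal $c_2>0$,
\begin{equation}\label{eq:mean}
\E\|U^\top V\|_{(j)}\ge c_2\sqrt{r\omega}.
\end{equation}
Indeed, the entries of one column of $U^\top V$ are independent sums of $r$ uniform signs. By (F3) and $\omega\le r$, each has absolute value at least $c\sqrt{r\omega}$ with probability at least $cj/q$. Form $j$ disjoint groups of $\lfloor q/j\rfloor$ entries. Each group contains such an entry with probability bounded away from zero, which proves \eqref{eq:mean}.

We now discretize $K$. Let $s=\lceil64/c_2^2\rceil r$, and let $\mathcal N$ be the set of averages of $s$ of the matrices that generate $K$, with repetition allowed. Counting multisets gives
\[
\log|\mathcal N|\le s\log\{e(1+8e^L)\}\le CrL.
\]
Every $T\in K$ is the mean of a random generator. The average $T'$ of $s$ independent copies differs from $T$ by a matrix with $s^{-1}$-sub-Gaussian entries. By \eqref{eq:topj}, some $T'\in\mathcal N$ therefore satisfies
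\begin{equation}\label{eq:net}
r\|T'-T\|_{(j)}\le2r\sqrt{\omega/s}\le\tfrac14c_2\sqrt{r\omega}.
\end{equation}

Condition on $U$. Each function $V\mapsto\|U^\top V-rT'\|_{(j)}$ is convex. Since $V$ and $-V$ have the same law, its conditional mean is at least that of $\|U^\top V\|_{(j)}$. In the Frobenius norm it is Lipschitz with constant
\[
\kappa(U)=\frac1{j\sqrt q}\max_x\|Ux\|_2,
\]
where $x$ ranges over the vectors in $\{-1,0,1\}^q$ with $j$ nonzero entries. There are at most $e^{2j\omega}$ such vectors, and each satisfies $\E\exp\{\|Ux\|_2^2/(4j)\}\le2^{r/2}$. Hence $\E\kappa(U)^2\le4(r+2j\omega)/(jq)$.

Let $D$ be the minimum in the statement of the lemma. We apply (F2) and the maximal inequality conditionally on $U$, and then average over $U$. With \eqref{eq:mean} and \eqref{eq:net}, this yields
\begin{align*}
\E D&\ge\tfrac34c_2\sqrt{r\omega}-C\sqrt{rL}\;\E\kappa(U)\\
&\ge\sqrt{r\omega}\,\Big(\tfrac34c_2-C\sqrt{\frac{rL}{jq}+\frac{2L}q}\Big)\ \ge\ \tfrac12c_2\sqrt{r\omega}
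\end{align*}
once $c_0$ is small enough. Since $0\in K$, \eqref{eq:topj} also gives $\E D^2\le4r\omega$. The Paley--Zygmund inequality completes the proof.
\end{proof}

In the models below, one edge switches most spins between a locked state and a free state. Strongly coupled spins also underlie the testing lower bounds of \citet{gangrade}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $n=n_x$, $N=n_y/(Bn)$ and $q=\lfloor m/4\rfloor$. Take $c\le c_0/7$. Then $1\le L\le cm$ implies $m\ge7$, $q\ge m/7$ and $L\le c_0q$. In particular, $k/25\le q^2\le k$. Define
\[
h=\min\{n,k/L\},\qquad r_0=\min\{n,\lfloor c_0q^2/L\rfloor\},\qquad p=\frac{r_0}{2n}.
\]
Then $r_0\ge1$ and $c_0h/50\le r_0\le h$.

Partition the nodes into groups $G_1\ni1$, $G_2\ni2$, $G_3$ and $G_4$, where the last three have $q$ nodes each. Consider the Ising models with exponent
\[
\vartheta x_1x_2+\beta\Big(x_1\sum_{u\in G_1\setminus\{1\}}x_u+x_2\sum_{u\in G_2\setminus\{2\}}x_u+(x_1+x_2)\sum_{u\in G_3\cup G_4}x_u\Big).
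\]
Call a configuration \emph{free} if $x_1\ne x_2$. For given $\beta$, choose the two values of $\vartheta$ for which free configurations have probability $p$ under $P$ and $p/B$ under $Q$. The ratio $dP/dQ$ equals $B$ on free configurations and is at most one on the others. If $B=1$, then $P=Q$.

As $\beta\to\infty$, both distributions converge in total variation. In the limit, all spins of a configuration that is not free are equal. In a free configuration, the spins in $G_1$ equal $x_1$, those in $G_2$ equal $-x_1$, and those in $G_3\cup G_4$ are independent uniform signs. It suffices to prove the theorem for the limits, since a large finite $\beta$ then works with half the probability.

Let $R$ and $R'$ count the free observations in $\bX$ and $\bY$. They are independent and binomial, with means $r_0/2$ and $Nr_0/2$. By (F4),
\[
\E[R\,1\{r_0/8\le R\le r_0\}]\ge r_0/4-r_0/8=r_0/8.
\]
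Combining this with Markov's inequality for $R'$ gives
\begin{equation}\label{eq:event}
\Pr(r_0/8\le R\le r_0,\ R'\le Nr_0)\ge1/16 .
\end{equation}
Condition on $\bY$ and on which of the $\bX_i$ are free, within this event, and write $r=R$. Note that $r\ge1$ and $R'\le8re^L$.

Let the rows of $U$ and $V$ hold the spins in $G_3$ and $G_4$ of the free $\bX_i$. These are independent $r\times q$ matrices of independent uniform signs. Let $K$ be the convex hull of zero and the $G_3\times G_4$ blocks of $\bt(\bY_l)$ for the free $\bY_l$.

Take any point $\sum_l\alpha_l\bt(\bY_l)$ of $\Cy$, and let $\varepsilon=\tx-\sum_l\alpha_l\bt(\bY_l)$. Let $\sigma$ be the total weight of the free $\bY_l$. All entries of $\varepsilon$ indexed by $G_1\times G_2$ equal $\varepsilon_0=2(\sigma-r/n)$. For some $T\in K$, the $G_3\times G_4$ block of $\varepsilon$ is
\[
\varepsilon_{34}=(\sigma-r/n)\one\one^\top+n^{-1}U^\top V-\sigma T .
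\]
Rearranging gives $n^{-1}(U^\top V-rT)=\varepsilon_{34}-\frac12\varepsilon_0(\one\one^\top-T)$. Therefore, for every $j\le q$,
\begin{equation}\label{eq:reduce}
\frac1n\min_{T\in K}\|U^\top V-rT\|_{(j)}\le\|\varepsilon_{34}\|_{(j)}+|\varepsilon_0| .
\end{equation}

For (i), the right side of \eqref{eq:reduce} is at most $2\|\varepsilon\|_\infty$. Choose
\[
j=\Big\lceil\max\Big\{\frac{r_0L}{c_0q},\ qe^{1-r}\Big\}\Big\rceil .
\]
Then $1\le j\le q$, and the hypotheses of Lemma~\ref{lem:free} hold. Since $\lceil y\rceil\le2\max(1,y)$, we have
\[
\omega\ge\min\Big\{\log(eq),\ \log\frac{ec_0q^2}{r_0L},\ r\Big\}-\log2 .
\]
Each of the three terms in the minimum is at least one. The first two are at least a universal multiple of $\log\{ek/(hL)\}$, and the third is at least a universal multiple of $h$. As $h\ge1$, it follows that
\[
\sqrt{r\omega}\ge c\min\Big\{h,\sqrt{h\log\frac{ek}{hL}}\Big\}=c\,n\rho .
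\]
Lemma~\ref{lem:free}, \eqref{eq:event} and \eqref{eq:reduce} now prove (i).

For (ii), take $j=q$, so that $\omega=1$ and the hypotheses of Lemma~\ref{lem:free} hold again. The block $G_1\times G_2$ has at least $q^2$ entries, so the right side of \eqref{eq:reduce} is at most $\|\varepsilon\|_1/q^2$. With probability at least $c_1/16$, every point of $\Cy$ therefore satisfies $\|\varepsilon\|_1/k\ge c\sqrt h/n$. If $k\le nL$, then $\sqrt h/n=\rho$, and \eqref{eq:sym} gives (ii).
\end{proof}

\section{Discussion}\label{sec:dis}

The criterion of \citet{banzato} says whether a given tuning parameter works for a given dataset. For Ising models with $n_y\ge Bn_x$ and $L\le cm$, we have found the order of the smallest tuning parameter that works for all pairs with density ratio at most $B$, with any fixed probability sufficiently close to one. When $n_xL\le m^{2-\epsilon}$ for a fixed $\epsilon>0$ and $n_x\ge\log m$, this is the customary order $\sqrt{\log m/n_x}$, which is then needed for existence alone. When $n_xL\gg m^2$, the smaller order $m/(n_x\sqrt L)$ suffices and cannot be lowered.

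The results have several limits. They concern existence and say nothing about estimation error. The constants are not optimized, and the probability bound in Theorem~\ref{thm:upper} comes from Markov's inequality. The lower bound is proved only for $n_y\ge Bn_x$, and it uses strong interactions that depend on the sample sizes. Under a fixed model the threshold can be much smaller. Finally, the assumption of bounded statistics excludes Gaussian graphical models, for which the corresponding worst-case question is not settled here.

\end{document}
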